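# On the Optimal Risk and the Price of Variance-Stabilizing Multivariate Locally Linear Regression Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nishida and Kanazawa (2011) choose a diagonal bandwidth matrix that makes the leading term of the variance of the $p$-variate locally linear (LL) estimator constant. They optimize it when the pure second derivatives of the regression function share a sign. We study this variance-stabilizing (VS) problem with exactly constant variance and the exact MISE, both conditional on the design. All positive definite bandwidth matrices of norm at most $\rho_n$ are allowed, where $\rho_n\to0$ and $n\rho_n^{p+4}\to\infty$. The kernel is nonnegative, spherical and compactly supported, and the design density and error variance are continuous and positive on a cube.

For every $C^2$ regression function we find the limit of $n^{4/(p+4)}$ times the optimal MISE, boundary included. On interior regions we find faster rates, with their constants, in two cases. The rate is $(n\rho_n^{p-r})^{-4/(r+4)}$ if the Hessian attains its maximal rank $r$, $1\le r<p$, on a dense set and is semidefinite of that rank somewhere in the region. It is $(n\rho_n^p)^{-1}$ if the Hessian is indefinite throughout the region.

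For $p\ge2$, stabilization can multiply the optimal MISE by $n^{p/(2p+4)}$, up to logarithms. This exponent is the worst possible if the variance may be padded with independent noise. A plug-in rule attains the optimal constants under additional Hölder smoothness and sub-Gaussian errors.

## 1 Introduction

Consider estimating the conditional mean of a response, given $p$ random covariates, by a smoother whose variance is the same at every point. We observe independent copies of

$$Y_i=m(X_i)+U_i,\qquad E[U_i|X_i]=0,\qquad E[U_i^2|X_i=x]=\sigma^2(x),$$

for $i=1,\dots,n$, where $X_i$ has density $f$ on $I=[-1,1]^p$. Errors are integrated over a box $J\subset I$ against the law $\pi$ of $X_i$ given $X_i\in J$. Assumptions **S 1**, **A 1–4** and **K 1** of Appendix 1 hold throughout.

For a kernel $K$ and a symmetric positive definite matrix $H$, put $t_i=H^{-1}(X_i-x)$ and $z_i=(1,t_i^T)^T$. The LL estimator at $x$ is $\sum_iw_iY_i$, where

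$$w_i=e_1^T\Big[\sum_jK(t_j)z_jz_j^T\Big]^{-1}z_iK(t_i).$$

These weights satisfy $\sum w_i=1$ and $\sum w_it_i=0$. Given the design, the variance and bias are

$$V(x,H)=\sum_iw_i^2\sigma^2(X_i),\qquad B(x,H)=\sum_iw_im(X_i)-m(x).\tag{1}$$

Write

$$A(x)=\nabla^2m(x),\qquad \gamma(x)=\frac{\sigma^2(x)}{f(x)}\int K^2,\qquad \int tt^TK(t)\,dt=\mu\,\mathrm{Id}.$$

At interior points, the leading terms of (1) are $\gamma(x)/(n\det H)$ and $(\mu/2)\operatorname{tr}(A(x)H^2)$ (Ruppert and Wand 1994). Using them in place of (1) turns the mean integrated squared error (MISE) into its asymptotic form (AMISE).

For $p=1$, Fan and Gijbels (1992) preferred the locally optimal bandwidth to one that stabilizes the variance. For general $p$, Nishida and Kanazawa (2011, 2015) take a diagonal $H(x)$ with determinant proportional to $\gamma(x)$. Proposition 1 of their 2011 paper minimizes the AMISE in this class when all $\alpha_i=\partial^2m/\partial x_i^2$ have the same strict sign. Their Proposition 2 gives a sufficient condition for the result to beat the locally optimal scalar bandwidth. Nishida (2013) compares two forms of VS matrix, and Nishida (2017) stabilizes a univariate skewed estimator. In this line of work it is the leading term of the variance that is held constant.

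More is known about the shape of $H$ when the variance is unconstrained. Terrell and Scott (1992) separate definite, indefinite and semidefinite Hessians in density estimation. Fan et al. (1997) give the pointwise optimal LL matrix for a definite Hessian. Panknin, Müller and Nakajima (2021, Appendix B) also treat bias cancellation for indefinite Hessians. Conn and Li (2019) and Moriyama (2026) obtain lower-dimensional rates in multi-index models, where the flat directions of $m$ do not change with $x$.

We pose the VS problem for the exact quantities (1). Call $H$ *admissible* at $x$ if its operator norm satisfies $\|H\|\le\rho_n$ and the weights are defined. The cap $\rho_n$ expresses the usual requirement $H\to O$. It may decrease arbitrarily slowly, and no bound is placed on eccentricity. A *field* is a Borel choice of an admissible $H(x)$ for every $x\in J$. It may depend on the design and on $m,f,\sigma^2$. Taking infima over fields, define

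$$R_n^{var}=\inf\int(V+B^2)\,d\pi,\qquad R_n^{VS}=\inf_{V\text{ constant on }J}\int(V+B^2)\,d\pi,$$

$$R_n^{+}=\inf\Big[\sup_JV+\int B^2\,d\pi\Big].$$

The last is the best MISE of a *padded* estimator. Such an estimator makes its variance constant by adding $(\sup_JV-V(x))^{1/2}$ times an independent standard normal variable. Clearly $R_n^{var}\le R_n^+\le R_n^{VS}$.

Section 2 finds the sharp asymptotics of these risks (Propositions 1 and 2) and shows that stabilization can cost a power of $n$ (Proposition 3). Section 3 attains the constants from data, using the algorithm of Appendix 2. Section 4 discusses what remains open. Two lemmas are proved in Appendix 3.

## 2 Optimization of the variance-stabilizing bandwidth

Below, $c$ and $C$ are positive constants that do not depend on $n$, $x$ or $H$. A limit in probability means that the corresponding upper and lower bounds hold on events whose probability tends to one. The words definite and semidefinite allow either sign.

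**Proposition 1.** *Assume one of the following.*

*(a) $r=p$, with no further condition on $m$ or $J$.*

*(b) $1\le r<p$, $J$ lies in the interior of $I$, and $\operatorname{rank}A\le r$ on $I$ with equality on a dense set.*

*Let $\Delta(x)$ be the absolute value of the product of the nonzero eigenvalues of $A(x)$ if $A(x)$ is semidefinite of rank $r$, and zero otherwise. Put*

$$a_n=(n\rho_n^{p-r})^{-\frac4{r+4}},\qquad\theta=\frac r{r+4},\qquad Z=r\mu^2\gamma^{4/r}\Delta^{2/r}.$$

*Then the following limits hold in probability.*

*(i) Both $R_n^{VS}/a_n$ and $R_n^+/a_n$ converge to*

$$\Big(1+\frac r4\Big)\Big(\int Z\,d\pi\Big)^{\theta}.\tag{2}$$

*(ii) $R_n^{var}/a_n$ converges to $(1+r/4)\int Z^\theta d\pi$.*

**Remark 1.** Take $r=p$ and $J=I$. Under their sign condition, the optimal AMISE constant of Nishida and Kanazawa is (2) with $\prod_i|\alpha_i|$ in place of $\Delta$. By Hadamard's inequality, (2) is strictly smaller unless $A$ is diagonal everywhere. For $m=x_1^2+x_2^2+2bx_1x_2$ with $p=2$, the ratio of the two constants is $(1-b^2)_+^{1/3}$.

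**Remark 2.** The AMISE constant of the locally optimal scalar bandwidth is $(1+p/4)\int Z_0^\theta d\pi$, where $Z_0=\mu^2\gamma^{4/p}(\operatorname{tr}A)^2/p$. The optimal VS constant is therefore smaller if and only if $(\int Z\,d\pi)^\theta<\int Z_0^\theta d\pi$. For definite Hessians, part (ii) is the integrated form of the optimum in Fan et al. (1997). When (2) is positive, Jensen's inequality shows that it equals the limit in (ii) exactly when $Z$ is constant on $J$.

**Remark 3.** For interior $J$, every real-analytic $m$ that is not affine satisfies (a) or (b), with $r$ the maximal rank of its Hessian. The flat directions may turn with $x$. An example with $p\ge2$ and $r=p-1$ is $m(x)=|x-x_*|$, $x_*\notin I$.

The proofs use two lemmas. Put $\tau_n=(\log n)^2/n$.

**Lemma 1.** *There are events, determined by the design and with probability tending to one, on which the following hold for all $x\in I$ and all positive definite $H$ with $\|H\|\le\rho_n$. The $o(1)$ terms have deterministic bounds that are uniform in $x$, $H$ and $g$.*

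*(i) If $H$ is admissible, then $V\ge c/(n\max(\det H,\tau_n))$. In particular $V\ge c/(n\rho_n^p)$, and $V\le(\log n)^{-3}$ implies $\det H\ge\tau_n$.*

*(ii) If $\det H\ge\tau_n$ and $\operatorname{dist}(x,\partial I)\ge\rho_n$, then $H$ is admissible and all $w_i\ge0$. For every Lipschitz $g$ on the unit ball,*

$$V=(1+o(1))\frac{\gamma(x)}{n\det H},\qquad\Big|\sum_iw_ig(t_i)-\int gK\Big|\le o(1)\operatorname{Lip}(g).\tag{3}$$

*(iii) If $H=h\,\mathrm{Id}$ and $h^p\ge\tau_n$, then $H$ is admissible, $\sum|w_i|\le C$, $c\le nh^pV\le C$ and $|B|\le Ch^2$.*

**Lemma 2** (Hartman and Nirenberg 1959). *Under (b), each interior point $x$ of $I$ has a subspace $L_x$ of dimension $p-r$ such that $\nabla m$ is constant on $(x+L_x)\cap\operatorname{int}I$. In particular $L_x\subset\ker A(x)$.*

We work on the events of Lemma 1. Under (a), set $L_x=\{0\}$. Let $P$ be the orthogonal projection onto $L_x^\perp$, and let $x$ and $H$ be as in Lemma 1(ii).

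For $|u|\le\rho_n$, expand $m$ about $x+u-Pu$ in the direction $Pu$. Since $\nabla m$ is constant along $x+L_x$ and $A$ is uniformly continuous,

$$\big|m(x+u)-m(x)-\nabla m(x)^Tu-\tfrac12u^TA(x)u\big|\le o(1)|Pu|^2.$$

For $|t|\le1$ we have $|PHt|^2\le\operatorname{tr}(PH^2P)$. Since $A(x)=PA(x)P$, the function $t^THA(x)Ht$ has Lipschitz constant at most $C\operatorname{tr}(PH^2P)$ on the unit ball. Hence (3) gives

$$B(x,H)=\frac\mu2\operatorname{tr}(A(x)H^2)+o(1)\operatorname{tr}(PH^2P).\tag{4}$$

The remainder does not involve the extent of the window along $L_x$. With $P=\mathrm{Id}$, (4) holds for every $m\in C^2$.

We construct fields one point at a time, using the continuity of $V$ and $B$ in admissible $H$. The pairs $(x,H)$ satisfying given Borel bounds on $V$, $B$ and $\sum|w_i|$ form a Borel set with $\sigma$-compact sections. Every such set has a Borel selector (Kechris 1995, Theorem 18.18), so pointwise existence suffices.

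**Proof of (i).** We use the identity

$$\inf_{\lambda>0}\Big[\lambda+\frac r4z\lambda^{-4/r}\Big]=\Big(1+\frac r4\Big)z^\theta,\qquad z\ge0,\tag{5}$$

whose minimizer is $\lambda=z^\theta$ when $z>0$. By **A 3**, $a_n^{1/4}=o(\rho_n)$, and $a_n\le n^{-4/(p+4)}$ for large $n$.

*Lower bound.* Let $D$ be a compact subset of $\{x\in J\cap\operatorname{int}I:\Delta(x)>0\}$. On $D$ we have $L_x=\ker A(x)$, and the nonzero eigenvalues of $A(x)$ share a sign and are bounded away from zero.

Let $x\in D$, and let $H$ be admissible with $V=\lambda a_n\le(\log n)^{-3}$. By Lemma 1(i), (3) and (4) apply. Let $S$ be the compression of $H^2$ to $L_x^\perp$. Since $|\operatorname{tr}(AH^2)|\ge c\operatorname{tr}S$, the remainder in (4) is relatively negligible. The inequality of arithmetic and geometric means gives

$$|B|\ge(1-o(1))\frac{\mu r}2(\Delta\det S)^{1/r}.$$

Fischer's determinant inequality gives $(\det H)^2\le\rho_n^{2(p-r)}\det S$. Eliminating $\det H$ by (3), we obtain

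$$B^2/a_n\ge(1-o(1))\frac r4Z(x)\lambda^{-4/r}.\tag{6}$$

A field with $\sup_JV>(\log n)^{-3}$ has padded risk of larger order than $a_n$. For any other field, (6) holds on $D$ with $\lambda=\sup_JV/a_n$, because its right side decreases in $\lambda$. Integrate over $D$, apply (5), and let $D$ increase. This gives the lower bound (2) for $R_n^+$, and hence for $R_n^{VS}$.

*Upper bound.* Fix $M\ge1$. Let $A_\perp$ be the restriction of $A(x)$ to $L_x^\perp$, and let $T_x$ attain

$$\phi_M(x)=\min\{|\operatorname{tr}(A_\perp T)|:\det T=1,\ M^{-1}\mathrm{Id}\preceq T\preceq M\,\mathrm{Id}\}.$$

This bounded function depends only on the eigenvalues of $A(x)$. It decreases to $r\Delta^{1/r}$ as $M\to\infty$, as the three possible cases show.

- If $A_\perp$ is definite, the best $T$ is proportional to $\pm A_\perp^{-1}$.
- If $A_\perp$ is indefinite, some positive definite $T$ gives trace zero.
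- If $A_\perp$ is singular and semidefinite, then either $A_\perp=0$ or stretching $T$ along its kernel sends the trace to zero.

Thus $Z_M=\mu^2\gamma^{4/r}\phi_M^2/r$ decreases to $Z$.

Let $\lambda(x)$ be Borel with values in a fixed compact subset of $(0,\infty)$. If $\operatorname{dist}(x,\partial I)\ge\rho_n$, put

$$h_x=\Big(\frac{\gamma(x)}{\lambda(x)}\Big)^{1/r}a_n^{1/4},\qquad H(h)=hT_x^{1/2}\oplus\rho_n\mathrm{Id}_{L_x},\qquad \frac{h_x}2\le h\le2h_x.$$

For large $n$ these matrices satisfy the conditions of Lemma 1(ii), so $V=(1+o(1))\lambda(x)a_n(h_x/h)^r$. The intermediate value theorem gives $h=(1+o(1))h_x$ for which, using (4),

$$V=\lambda(x)a_n\ \text{ exactly},\qquad B^2/a_n=\frac r4Z_M(x)\lambda(x)^{-4/r}+o(1).\tag{7}$$

For large $n$, points of $J$ within $\rho_n$ of $\partial I$ occur only under (a). At such points Lemma 1(iii) and the intermediate value theorem give a scalar bandwidth of order $n^{-1/(p+4)}$ with $V=\lambda(x)a_n$ and $B^2=O(a_n)$. These points have $\pi$-measure $O(\rho_n)$.

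Now take the constant $\lambda=(\int Z_Md\pi+1/M)^\theta$. The resulting field has exactly constant variance, and its MISE is at most $((1+r/4)\lambda+o(1))a_n$. Let $M\to\infty$. □

**Proof of (ii).** For the lower bound, apply (5) to (6) at each $x\in D$ before integrating. Matrices with $V>(\log n)^{-3}$ satisfy the resulting bound trivially. For the upper bound, use (7) with $\lambda(x)=(Z_M(x)+1/M)^\theta$ and let $M\to\infty$. □

**Remark 4.** Suppose $r=p$ and $A$ is definite on $J$, and let $|A|$ denote whichever of $\pm A$ is positive definite. Away from the boundary, and as $M\to\infty$, the leading term of the matrix just constructed is

$$H_{VS}(x)=\Big(n\int Z\,d\pi\Big)^{-\frac1{p+4}}\gamma(x)^{\frac1p}\,\Delta(x)^{\frac1{2p}}\,|A(x)|^{-1/2}.$$

If the Hessian is indefinite throughout $J$, the limit (2) is zero. The next proposition gives the true order and its constant.

**Proposition 2.** *Suppose that $J$ lies in the interior of $I$ and that $A(x)$ has a positive and a negative eigenvalue at every $x\in J$. Put*

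$$a_n=\frac1{n\rho_n^p},\qquad\kappa(x)=\max\{(\det S)^{1/2}:0\preceq S\preceq\mathrm{Id},\ \operatorname{tr}(A(x)S)=0\}.$$

*Then the following limits hold in probability.*

*(i) Both $R_n^{VS}/a_n$ and $R_n^+/a_n$ converge to $\sup_J\gamma/\kappa$. The limit is approached by fields with constant variance and zero bias at every point of $J$.*

*(ii) $R_n^{var}/a_n$ converges to $\int(\gamma/\kappa)\,d\pi$.*

**Remark 5.** For $p=2$, $\kappa^2$ is the ratio of the smaller to the larger absolute eigenvalue of $A$. Bandwidths that annihilate the bias are known in density estimation (Hazelton 1998; Sain and Scott 2002). Here the bias equation and the variance equation must be solved together.

**Proof of (i).** First, $\kappa\ge c$ on $J$. To see this when $\operatorname{tr}A\ge0$, start from $S=\mathrm{Id}$ and scale it down on the positive eigenspaces until $\operatorname{tr}(AS)=0$. The scale factor is bounded below by compactness of $J$. The case $\operatorname{tr}A<0$ is symmetric. Consequently a maximizer $S_x$ has all its eigenvalues in $[c,1]$.

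*Lower bound.* Define $\kappa_\varepsilon$ like $\kappa$, with the constraint relaxed to $|\operatorname{tr}(AS)|\le\varepsilon$. By compactness, $\kappa_\varepsilon(x)\downarrow\kappa(x)$ as $\varepsilon\downarrow0$.

Suppose $V\le(\log n)^{-3}$ and $|B|\le\mu\varepsilon\rho_n^2/4$. For large $n$, (4) with $P=\mathrm{Id}$ gives $|\operatorname{tr}(AH^2)|\le\varepsilon\rho_n^2$. Thus $\det H\le\rho_n^p\kappa_\varepsilon(x)$, and

$$V/a_n\ge(1-o(1))\,\gamma(x)/\kappa_\varepsilon(x).\tag{8}$$

Fix $x_0\in J$. On a small relative neighbourhood $W$ of $x_0$ in $J$, we have $\gamma\ge\gamma(x_0)-\varepsilon$ and $\kappa_\varepsilon\le\kappa_{2\varepsilon}(x_0)$. A field with padded risk at most $Ca_n$ has a point of $W$ at which $B^2\le Ca_n/\pi(W)=o(\rho_n^4)$. Apply (8) at that point, let $\varepsilon\downarrow0$, and take the supremum over $x_0$.

*Upper bound.* Let $\lambda(x)\ge(1+\varepsilon)\gamma(x)/\kappa(x)$ be bounded and Borel. Then $h_x=(\gamma/(\lambda\kappa))^{1/p}$ lies in $[c,(1+\varepsilon)^{-1/p}]$. Consider

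$$H(h,s)=h\rho_n(S_x+sA(x))^{1/2},\qquad|h/h_x-1|\le\delta,\quad|s|\le\eta.$$

Choose $\delta$ small and then $\eta$ much smaller, both independently of $x$ and $n$. All eigenvalues of $H(h,s)$ then lie in $[c\rho_n,\rho_n]$. By (3) and (4),

$$V=\lambda(x)a_n(h_x/h)^p(1+O(\eta)+o(1)),\qquad B=\frac\mu2h^2\rho_n^2\big(s\operatorname{tr}A(x)^2+o(1)\big).$$

So $V-\lambda(x)a_n$ has opposite signs on the two sides $h=(1\pm\delta)h_x$ of the rectangle, and $B$ has opposite signs on the two sides $s=\pm\eta$. By the Poincaré–Miranda theorem, two continuous functions with these properties have a common zero. Take $\lambda=(1+\varepsilon)\sup_J\gamma/\kappa$ and let $\varepsilon\downarrow0$. □

**Proof of (ii).** If either condition for (8) fails, then $(V+B^2)/a_n$ exceeds a deterministic sequence tending to infinity. Hence $(V+B^2)/a_n\ge(1-o(1))\gamma/\kappa_\varepsilon$ for every admissible $H$. Integrate and let $\varepsilon\downarrow0$. For the upper bound, use the preceding construction with $\lambda=(1+\varepsilon)\gamma/\kappa$. □

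Whenever the limits above are positive, stabilization costs only a constant factor. A single degenerate point can change this.

**Proposition 3.** *The following bounds hold with probability tending to one.*

*(i) For every $m\in C^2$,*

$$R_n^+\le C\,(n\rho_n^{p+4})^{\frac p{2p+4}}\,R_n^{var}.$$

*(ii) Let $p\ge2$, let $J$ lie in the interior of $I$, and let $0$ be interior to $J$. There is a fixed $m\in C^2$, whose Hessian is indefinite except at $0$, such that*

$$R_n^{var}\le C\,\frac{\rho_n^{-p}+\log n}n,\qquad R_n^{VS}\ge R_n^+\ge c\,\frac{n^{-\frac{p+4}{2p+4}}}{\log n}.$$

**Remark 6.** With $\rho_n=(\log n)^{-1/p}$, the ratio $R_n^+/R_n^{var}$ in (ii) is at least $cn^{p/(2p+4)}/(\log n)^2$. The exponent of $n$ in (i) is therefore sharp. For $p=2$, and ignoring logarithms, an unconstrained risk of order $n^{-1}$ rises to at least $n^{-3/4}$.

**Proof of (i).** Write $Q=R_n^{var}$. Lemma 1(i) and (iii) give $c/(n\rho_n^p)\le Q\le Cn^{-4/(p+4)}$. Put $v=(Q^pn^{-4})^{1/(2p+4)}$. Then

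$$c\le v/Q\le C(n\rho_n^{p+4})^{\frac p{2p+4}},\qquad v\le Cn^{-\frac4{p+4}}.$$

For a small constant $c_1$, the bandwidth $h=c_1(nv)^{-1/p}$ therefore satisfies $\tau_n^{1/p}\le h\le\rho_n$.

Take a field with MISE at most $2Q$. The set on which its variance exceeds $v$ has $\pi$-measure at most $2Q/v$. On that set, replace the field by $h\,\mathrm{Id}$. By Lemma 1(iii),

$$R_n^+\le Cv+2Q+C\frac Qv(nv)^{-4/p}\le C'v,$$

since $(Q/v)(nv)^{-4/p}=v$. □

**Proof of (ii).** *The function.* We start from a cubic divided by $|x|$, a form familiar from Nadirashvili and Vlăduţ (2007). Let

$$\Psi(x)=(p-1)x_1^3-3x_1(x_2^2+\dots+x_p^2),\qquad\psi_0=\Psi/|x|.$$

The cubic $\Psi$ is harmonic, and $\nabla\Psi\ne0$ away from the origin. The function $\psi_0$ is odd and homogeneous of degree two. On the unit sphere,

$$\operatorname{tr}\nabla^2\psi_0=-(p+3)\Psi,\qquad x^T\nabla^2\psi_0\,x=2\Psi,\qquad\nabla^2\psi_0\,x=\nabla\Psi-\Psi x.$$

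Where $\Psi\neq0$, the first two quantities have opposite signs. Where $\Psi=0$, the Hessian is nonzero and has trace zero. So the Hessian is indefinite on the whole sphere. By compactness, the same holds for $\psi=\psi_0+\varepsilon|x|^2$ with a small fixed $\varepsilon>0$. For a large constant $b$, define

$$m(x)=\ell(|x|)\psi(x),\qquad m(0)=0,\qquad\ell(s)=\frac1{b+\log(1/s)}.$$

On the range used, $\ell$ is increasing, $\ell(2s)\le2\ell(s)$, and $s^k|\ell^{(k)}(s)|\le C\ell(s)^2$ for $k=1,2,3$, with $C$ independent of $b$. Writing $\ell=\ell(|x|)$, we get

$$|\nabla m|\le C|x|\ell,\qquad A=\ell\,(\nabla^2\psi+O(\ell)),\qquad\|\nabla^3m\|\le C\ell/|x|.\tag{9}$$

Thus $m\in C^2$ and $A(0)=0$. For large $b$ and $x\ne0$, the matrix $A(x)$ has one eigenvalue above $c\ell$ and one below $-c\ell$. Let $e_+$ and $e_-$ be corresponding unit eigenvectors.

*The unconstrained risk.* For a small fixed $\delta$, the matrices $S_\pm=(e_\pm e_\pm^T+\delta\,\mathrm{Id})/(1+\delta)$ satisfy $\pm\operatorname{tr}(AS_\pm)\ge c\ell$. Let $S$ run along the segment between them, and put $H=hS^{1/2}$ with $h=\min(\rho_n,c_1|x|)$. If $\det H\ge\tau_n$, then Taylor's formula, (3) and (9) give

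$$B=h^2\Big[\frac\mu2\operatorname{tr}(AS)+O(c_1\ell)+o(\ell)\Big].$$

For small $c_1$ this changes sign along the segment. Some $H$ therefore has $B=0$ and $V\le C(\rho_n^{-p}+|x|^{-p})/n$.

The determinant condition holds for $|x|\ge d_n=C_1\tau_n^{1/p}$, with $C_1$ large. These points contribute at most $C(\rho_n^{-p}+\log n)/n$ to the MISE. For $|x|<d_n$ use $H=d_n\mathrm{Id}$, which contributes at most $C(1/n+d_n^{p+4})\le C'/n$.

*The stabilized risk.* Take any field and let $v=\sup_JV$. We may assume $v\le(\log n)^{-3}$. By Lemma 1(i), at each $x\in J$ we have $\det H\ge\tau_n$ and

$$s:=\|H\|\ge d:=(c/(nv))^{1/p}.$$

In particular $n^{-1/p}\le d\le\rho_n$, so $\ell(d)\ge c/\log n$.

The odd part of $m$ integrates to zero against $K$. Also $|Ht|\ge s/2$ whenever the component of $t$ along a top eigenvector of $H$ is at least $1/2$. Hence

$$\int m(Ht)K(t)\,dt=\varepsilon\int\ell(|Ht|)|Ht|^2K(t)\,dt\ge c_0s^2\ell(s).$$

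By (9), $t\mapsto m(Ht)$ has Lipschitz constant at most $Cs^2\ell(s)$. If $|x|\le c_2d$ with $c_2\le1$, then both $|m(x+Ht)-m(Ht)|$ and $|m(x)|$ are at most $Cc_2s^2\ell(s)$. The weights are nonnegative and sum to one, so for small $c_2$, (3) gives

$$B(x,H)\ge(c_0-Cc_2-o(1))s^2\ell(s)\ge cd^2/\log n.$$

Integrating over $|x|\le c_2d$ shows that the padded risk is at least

$$v+c(nv)^{-(p+4)/p}(\log n)^{-2}.$$

Put $v_0=n^{-(p+4)/(2p+4)}/\log n$. If $v\ge v_0$, the first term is at least $v_0$. If $v<v_0$, the second term is at least $cv_0$. □

## 3 Estimation of the variance-stabilizing bandwidth

The fields above depend on $m$, $\sigma^2$ and $f$. Appendix 2 estimates these functions from an independent pilot sample of size $\lceil n/\log n\rceil$ and inserts the estimates in the exact formulas (1). Reserving so few observations does not change the limits. The rule does not need to know the rank or the signature of the Hessian. In this section, variance and MISE are conditional on the pilot sample and the main design.

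**Proposition 4.** *Consider the setting of Proposition 1 or 2, with the corresponding $a_n$, and let $\Lambda$ be the limit of $R_n^{VS}/a_n$. Assume also **A 5**, so that $m$ is Hölder of a known order $\beta>2$ and the errors are sub-Gaussian. Suppose that*

$$\epsilon_n^2(\log n)^2=o(a_n),\qquad\text{where }\epsilon_n=\big((\log n)^2/n\big)^{\frac\beta{2\beta+p}}.\tag{10}$$

*With probability tending to one, the algorithm returns a level $\hat v$ and a field $\hat H$. They satisfy the following, in probability.*

*(i) $\sup_{x\in J}|V(x,\hat H(x))/\hat v-1|\to0$. If $\sigma^2$ is known to be constant, $V(x,\hat H(x))$ is exactly constant.*

*(ii) The MISE of $\hat H$, divided by $a_n$, converges to $\Lambda$.*

**Remark 7.** In Proposition 1, condition (10) holds whenever $\beta>2p/r$. For $r=p$, any $\beta>2$ suffices. In Proposition 2 it holds for $\rho_n=n^{-b}$ with $1/(2\beta+p)<b<1/(p+4)$.

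**Proof of (i).** The pilot estimates satisfy, with probability tending to one,

$$\sup_I|\tilde m-m|\le C\epsilon_n,\qquad\sup_I|\tilde\sigma^2/\sigma^2-1|+\sup_I|\tilde f/f-1|=o(1).\tag{11}$$

This is the usual uniform rate (Stone 1982), and we recall the argument. Each cube of the partition has expected count of order $\epsilon_n^{-2}\log n$. By Bernstein's inequality and a union bound, all counts are $1+o(1)$ times their means, and the normalized Gram matrices of the rescaled monomials have eigenvalues in $[c,C]$.

The fit therefore magnifies the Taylor remainder, which is $O(\epsilon_n)$, by a bounded factor. The noise in each coefficient is sub-Gaussian with variance proxy $O(\epsilon_n^2/\log n)$. A second union bound gives the claim for $\tilde m$. Bernstein's inequality for the subexponential variables $U_i^2$, and the uniform continuity of $\sigma^2$ and $f$, give the rest.

By (1) and (11), $\tilde V/V\to1$ uniformly over all $x$ and admissible $H$. Since $\tilde V(x,\hat H(x))=\hat v$, the first claim follows. If $\sigma^2$ and $\tilde\sigma^2$ are both constant, so is $\tilde V/V$. □

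**Proof of (ii).** Consider any field with $\tilde V\equiv v$ and $\sum|w_i|\le\log n$. By (10) and (11), $|\tilde B-B|\le C\epsilon_n(1+\log n)=o(a_n^{1/2})$. The triangle inequality gives, uniformly over such fields,

$$\Big(v+\int\tilde B^2d\tilde\pi\Big)^{1/2}=(1+o(1))\,\mathrm{MISE}^{1/2}+o(a_n^{1/2}).\tag{12}$$

The upper-bound constructions in Propositions 1 and 2 use only the continuity of $V$ in $H$ and the estimates of Lemma 1. These hold for $\tilde V$ as well. The constructions have $\sum|w_i|\le C$, and they remain valid when $\lambda a_n$ is rounded up to the grid, which multiplies it by $1+o(1)$.

So for each $\varepsilon>0$, some retained level admits a field with MISE at most $(\Lambda+\varepsilon)a_n$. By (12) and the minimizations in Stages 3 and 4, the MISE of $\hat H$ is at most $(\Lambda+\varepsilon+o(1))a_n$. Conversely, part (i) shows that it is at least $(1-o(1))R_n^+$. □

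## 4 Discussion

For interior $J$, Propositions 1 and 2 give the rate and a positive constant whenever the Hessian is definite somewhere in $J$ or indefinite throughout $J$. These functions form an open dense subset of $C^2$, because adding $\pm\varepsilon|x|^2$ turns a semidefinite Hessian into a definite one. Proposition 1(b) adds the degenerate case, in which the rank replaces the dimension in the exponent.

We do not classify the rates of all remaining functions. Proposition 1(a) shows that their optimal VS risk is $o(n^{-4/(p+4)})$, and Proposition 3 shows that other exponents occur.

The universal bound in Proposition 3(i) is the only upper bound that uses padding. Without padding, Propositions 1(a) and 3(ii), with $R_n^{var}\ge c/n$, place the worst exponent of $R_n^{VS}/R_n^{var}$ between $p/(2p+4)$ and $p/(p+4)$ for $p\ge2$. Its exact value remains open.

Propositions 1–3 describe the best bandwidth for a fixed $m$ and are not minimax statements. We do not claim that the fields are continuous in $x$, and we do not cover kernels with unbounded support. The algorithm involves a nonconvex search whose numerical behaviour we have not studied.

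## Appendix 1

**Set of assumptions**

**S 1** The pairs $(X_i,Y_i)$ are i.i.d. and follow the model of Section 1.

**A 1** The functions $f$ and $\sigma^2$ are continuous and positive on $I=[-1,1]^p$, and $f=0$ outside $I$.

**A 2** The function $m$ is $C^2$ on a neighbourhood of $I$.

**A 3** The deterministic cap satisfies $\rho_n\to0$ and $n\rho_n^{p+4}\to\infty$.

**A 4** The set $J\subset I$ is a closed box with nonempty interior.

**K 1** The kernel $K$ is a Lipschitz, spherically symmetric probability density on $\mathbb R^p$. It is positive on the open unit ball and zero elsewhere.

**A 5** (Proposition 4 only.) For a known $\beta>2$, the derivatives of $m$ of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. Also $E[e^{sU_i}|X_i]\le e^{Cs^2}$ for all real $s$.

## Appendix 2

The following algorithm is the one analysed in Proposition 4.

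**Stage 1. Pilot estimates.** Divide $I$ into $k^p$ congruent cubes, where $k=\lceil(n/(\log n)^2)^{1/(2\beta+p)}\rceil$. In each cube, fit a polynomial of degree $\lceil\beta\rceil-1$ to the pilot sample by least squares. This defines $\tilde m$. Let $\tilde\sigma^2$ be the mean squared residual in each cube, pooled over all cubes if $\sigma^2$ is known to be constant. Let $\tilde f$ be the histogram, and let $\tilde\pi$ be its normalized restriction to $J$.

**Stage 2. Feasible levels.** Define $\tilde V$ and $\tilde B$ by (1), using $\tilde\sigma^2$, $\tilde m$ and the weights of the main sample. Consider the levels $v=(1+1/\log n)^{-j}\in[1/n,1]$, $j=0,1,\dots$. Let $\mathcal H(x,v)$ be the set of admissible $H$ with $\tilde V(x,H)=v$ and $\sum|w_i|\le\log n$. Retain $v$ if this set is nonempty for every $x\in J$.

**Stage 3. Local choice.** For each retained $v$, choose a Borel field $H_v(x)\in\mathcal H(x,v)$ that minimizes $\tilde B(x,H)^2$ to within $n^{-2}$.

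**Stage 4. Global choice.** Let $\hat v$ minimize $v+\int\tilde B(x,H_v(x))^2d\tilde\pi$ over the retained levels. Compute the LL estimator from the main sample with $\hat H=H_{\hat v}$.

## Appendix 3

**Proof of Lemma 1.** We first prove a law of large numbers that is uniform in the bandwidth, in the spirit of Einmahl and Mason (2005). Let $\varphi$ be Lipschitz and vanish outside the unit ball. The average

$$F_\varphi(x,H)=\frac1{n\det H}\sum_i\varphi(t_i)$$

has mean $\int\varphi(t)f(x+Ht)\,dt$. For $\det H\ge\tau_n$, Bernstein's inequality gives

$$\Pr\big(|F_\varphi-EF_\varphi|>(\log n)^{-1/4}\big)\le2\exp(-c(\log n)^{3/2}).$$

If also $\|H\|\le1$, all eigenvalues of $H$ are at least $1/n$. On this range, $F_\varphi$ and its mean are Lipschitz in $(x,H)$ with constant at most $n^C$. A union bound over a net of polynomial size shows that $F_\varphi-EF_\varphi\to0$ in probability, uniformly over $x\in I$ and these $H$.

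Apply this to $K$, $K^2$ and $Kg$. The 1-Lipschitz functions $g$ on the unit ball with $g(0)=0$ are totally bounded in the supremum norm. Since $F_K$ is bounded with probability tending to one, the convergence is uniform in these $g$ too. We take the events on which all these deviations lie below a suitable deterministic sequence tending to zero.

(i) Choose $H'$ with the same eigenvectors as $H$, such that $2H\preceq H'\preceq2\rho_n\mathrm{Id}$ and $\det H'=2^p\max(\det H,\tau_n)$. Every point with $w_i\ne0$ has $|H'^{-1}(X_i-x)|\le1/2$, and $K\ge c$ on that ball. The number of such points is therefore at most $Cn\det H'\,F_K(x,H')\le C'n\det H'$. Since $\sum w_i=1$, the Cauchy–Schwarz inequality gives the claim.

(ii) The matrix $(n\det H)^{-1}\sum K(t_i)z_iz_i^T$ equals $f(x)\operatorname{diag}(1,\mu\,\mathrm{Id})+o(1)$. Hence, uniformly in $i$,

$$w_i=(1+o(1))\frac{K(t_i)}{nf(x)\det H}.$$

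The claims follow from the convergence of $F_{K^2}$ and $F_{Kg}$ and the uniform continuity of $f$ and $\sigma^2$. We may subtract $g(0)$ from $g$ because the weights sum to one.

(iii) The set $\{t:x+ht\in I\}$ contains an orthant of the unit ball. The same matrix therefore has smallest eigenvalue at least $c$, so $|w_i|\le CK(t_i)/(nh^p)$. This bounds $\sum|w_i|$ and $V$ from above, and (i) bounds $V$ from below. The weights reproduce affine functions, so Taylor's formula gives $|B|\le Ch^2$. □

**Proof of Lemma 2.** We include a proof of this classical fact because the length of the flats matters here. Let $x_0$ be an interior point of rank $r$. Choose orthogonal coordinates $x=(y,z)\in\mathbb R^r\times\mathbb R^{p-r}$ in which $m_{yy}(x_0)$ is invertible.

Near any interior point where $m_{yy}$ is invertible, the equation $m_y(y,z)=q$ has a locally unique $C^1$ solution $y=G(q,z)$. The function $m^*(q,z)=q^TG-m(G,z)$ has gradient $(G,-m_z(G,z))$, so it is $C^2$. Moreover,

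$$m^*_{zz}=-(m_{zz}-m_{zy}m_{yy}^{-1}m_{yz})=0,$$

because the rank is at most $r$. Thus $m^*=a(q)+b(q)^Tz$ locally, with $a,b\in C^2$. It follows that $G=m_q^*$ is affine in $z$ and

$$\nabla m(G(q,z),z)=(q,-b(q)).\tag{13}$$

Apply this at $x_0=(y_0,z_0)$, with $q_0=m_y(x_0)$, and extend $G$ affinely to all $z$. For $\zeta\neq0$, put $z_s=z_0+s\zeta$ and $x_s=(G(q_0,z_s),z_s)$. Let $s_*$ be the first $s>0$ at which either $x_s\in\partial I$ or (13) fails to hold on a neighbourhood of $(q_0,z_s)$.

Suppose that $x_{s_*}$ is interior. Differentiating (13) in $q$ gives $m_{yy}(x_s)G_q(q_0,z_s)=\mathrm{Id}$ for $s<s_*$. By continuity, $m_{yy}(x_{s_*})$ is invertible and $m_y(x_{s_*})=q_0$.

The local argument at $x_{s_*}$ now gives functions $\bar G$ and $\bar b$. By local uniqueness they agree with $G$ and $b$ near $(q_0,z_s)$ for $s$ slightly below $s_*$. Since $G$ and $\bar G$ are affine in $z$, the agreement holds for all $z$ and all $q$ near $q_0$. So (13) holds near $(q_0,z_{s_*})$, a contradiction.

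Hence $\nabla m$ is constant on the intersection of the flat $\{(G(q_0,z),z):z\in\mathbb R^{p-r}\}$ with $\operatorname{int}I$. For a general interior point $x$, take points of rank $r$ converging to $x$ and pass to a convergent subsequence of their subspaces. Continuity of $\nabla m$ finishes the proof. □
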